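# Max-Sliced Mutual Information Certifies Independence of Log-Concave Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-sliced mutual information (mSMI) is the largest mutual information between low-dimensional linear projections of two random vectors. It vanishes exactly under independence. Applications need more, namely that a small value rules out substantial dependence, and for general laws the value must then be almost exponentially small in the dimension $d$. We prove that for every jointly log-concave pair, an inverse quasi-polynomial value suffices, already with one-dimensional projections. If the marginals are isotropic and the mSMI is at most $\exp(-(s^{-1}\log(d/\varepsilon))^C)$, then the full vectors, observed in Gaussian noise of variance $s$, share at most $\varepsilon$ nats. A similar bound controls the noiseless mutual information per coordinate. No smoothness, strong convexity or subgaussian tails are assumed. We show that a quasi-polynomial loss is necessary, and that the statement fails for average slicing. The proof rests on a result of independent interest: under any log-concave law, a bounded function that survives Gaussian noise correlates with a single plane wave.

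## 1 Introduction

Mutual information detects every form of dependence, but it is hard to estimate in high dimension. Sliced information measures replace it by the information between projections. Average-sliced mutual information (aSMI) uses random projections [2, 3]. Tsur, Goldfeld and Greenewald [1] optimize over the projections instead. They propose the resulting mSMI as a scalable measure that still sees the whole dependence structure, and apply it to independence testing and fair representation learning.

The formal support for this proposal is that mSMI is zero only for independent vectors, by the Cramér–Wold theorem. However, a test or a fairness penalty can only establish that mSMI is *small*. How small must it be before we can conclude that the vectors are nearly independent?

For Gaussian pairs the answer can be read from the canonical correlations [1, Proposition 2]. Beyond that case, Semenenko et al. [4] document several ways in which sliced measures misrepresent dependence. Quantitative Cramér–Wold theorems for general laws have Hölder exponents of order $1/d$ [5, 6, 7], so they require exponentially small sliced distances.

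The closest positive result is due to Bizeul and Klartag [9]. Building on the heat-flow monotonicity of Klartag and Putterman [8], they show that low-degree polynomials approximate Lipschitz functions under every *strongly* log-concave law. Since polynomials are sums of functions of one projection, such functions are visible in slices. Strong log-concavity excludes exponential tails, and their rate fails without it. Already for the Laplace law on the line, the required degree is exponential in the inverse accuracy [10].

### 1.1 Contributions

We answer the question for the whole log-concave class, up to the value of one universal exponent. Theorem 1 shows that one-dimensional mSMI below $\exp(-\mathrm{polylog}(d/\varepsilon))$ forces the Gaussian-smoothed mutual information (cf. [13]) below $\varepsilon$. It also bounds the unsmoothed information per coordinate. The class includes uniform laws on arbitrary convex bodies and linear mixtures of exponential, Laplace or logistic sources.

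The main step is Theorem 2, which finds a single direction that correlates with any bounded function surviving noise. Its proof localizes the measure along a few directions, chosen according to the function, before using polynomials. It also gives a fairness guarantee against arbitrary nonlinear adversaries (Corollary 1).

Theorem 3 shows that the form of Theorem 1 is forced. An inverse polynomial threshold is insufficient, and log-concavity cannot be dropped. Moreover, a log-concave pair can share $d/\mathrm{polylog}(d)$ nats while its aSMI is $e^{-c\sqrt d}$. The guarantee therefore depends on optimizing the slice.

## 2 Background and Preliminaries

**Notation.** The letters $C,c$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for $L^p$ norms, and $\eta(f)=\int f\,d\eta$. A law is *log-concave* if it has a log-concave density, and *isotropic* if it is centered with covariance $\mathrm{Id}$. We set $X_s=X+B_s$, where $B$ is an independent standard Brownian motion. Different vectors receive independent noises. If $X\sim\nu$, then $\nu_s$ denotes the law and the density of $X_s$.

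**Information measures.** We write $\mathsf D$, $\mathsf h$ and $\mathsf I$ for relative entropy, differential entropy and mutual information. The one-dimensional mSMI is
$$\overline{\mathsf{SI}}_1(X;Y)=\sup_{|\theta|=|\theta'|=1}\mathsf I(\langle\theta,X\rangle;\langle\theta',Y\rangle).$$
The aSMI $\underline{\mathsf{SI}}_1$ is the average of the same quantity over independent uniform $\theta,\theta'$. Both $\mathsf I$ and $\overline{\mathsf{SI}}_1$ are unchanged by separate invertible affine maps of $X$ and $Y$.

**Log-concave laws.** Let $\eta$ be log-concave with $\|\mathrm{Cov}\,\eta\|\le\lambda$. We use the following known facts.

**(F1)** $\mathrm{Var}_\eta f\le C\lambda\,\eta(|\nabla f|^2)$. This is the recently proved Kannan–Lovász–Simonovits conjecture [11, 12]. It implies $\eta(e^{c(f-\eta(f))/\sqrt\lambda})\le2$ for $1$-Lipschitz $f$ [15]. By the Donsker–Varadhan formula, every law $\eta'$ then satisfies
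$$W_1(\eta',\eta)\le C\sqrt\lambda\,\big(1+\mathsf D(\eta'\|\eta)\big).$$

**(F2)** A polynomial $Q$ of degree $j\le2$ satisfies $\|Q\|_{L^p(\eta)}\le Cp^j\|Q\|_{L^2(\eta)}$ for $p\ge 2$ [14]. If $\eta((d\eta'/d\eta)^2)\le e^\ell$ with $\ell\ge1$, Hölder's inequality gives $\|Q\|_{L^2(\eta')}\le C\ell^j\|Q\|_{L^2(\eta)}$. In particular, $\mathrm{Cov}\,\eta'\preceq C\ell^2\,\mathrm{Cov}\,\eta$.

**(F3)** If $\lambda\le2$, the cumulant tensors of $\eta$ satisfy $|\kappa_j(e,\cdot,\dots,\cdot)|\le C^jj!$ for all $j\ge2$ and unit $e$ [11].

**(F4)** A log-concave real variable of variance one has density at most $1$. Its tail function is log-concave, and it exceeds its mean with probability at least $1/e$ [16].

**Gaussian channels.** Let $X\sim\nu$ be log-concave. Let $\alpha$ be the law of $X$ given $X_s=y$, and let $\mathrm C_y$ be its covariance. Since $\alpha$ is $(1/s)$-strongly log-concave, we have [15]
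$$-\nabla^2\log\nu_s(y)=\frac{\mathrm{Id}}s-\frac{\mathrm C_y}{s^2}\succeq0,\qquad W_2^2(\alpha',\alpha)\le2s\,\mathsf D(\alpha'\|\alpha)\le s^2\alpha'\Big(\Big|\nabla\log\frac{d\alpha'}{d\alpha}\Big|^2\Big).\tag{1}$$
Also, any two laws satisfy $\mathrm{TV}(\eta'_s,\eta_s)\le W_1(\eta',\eta)/\sqrt s$.

## 3 Certifying Independence with One Slice

### 3.1 Main Result

**Theorem 1 (Quantitative identification of independence).** *There is a universal constant $C$ with the following property. Let $(X,Y)$ be log-concave in $\mathbb R^{d_x}\times\mathbb R^{d_y}$, let $d=d_x+d_y$, and let $\varepsilon\in(0,1/2]$.*

1. **Smoothed information:** *If $X$ and $Y$ are each isotropic and $s\in(0,1]$, then*
$$\overline{\mathsf{SI}}_1(X;Y)\le\exp\Big(-\Big(\frac{\log(d/\varepsilon)}s\Big)^C\Big)\quad\Longrightarrow\quad\mathsf I(X_s;Y_s)\le\varepsilon.$$
2. **Information per coordinate:** *Without any normalization,*
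$$\overline{\mathsf{SI}}_1(X;Y)\le\exp\Big(-\Big(\frac{\log d}\varepsilon\Big)^C\Big)\quad\Longrightarrow\quad\mathsf I(X;Y)\le\varepsilon d.$$

The proof is in Appendix A.3. It applies Theorem 2 below twice. The first application shows that every slice of $X$ is nearly independent of the whole noisy vector $Y_r$. The second shows that the joint and marginal score functions nearly agree.

**Remark 1 (Higher-dimensional and nonlinear slices).** The $k$-dimensional mSMI increases with $k$, so the theorem holds for every $k$. By data processing, Part 1 also gives $\mathsf I(f(X_s);g(Y_s))\le\varepsilon$ for all feature maps $f,g$. One linear slice on each side thus controls every generalized mSMI [1, Section 3.3] of the noisy pair.

### 3.2 Detection by a Plane Wave

**Theorem 2 (Detection).** *There is a universal constant $C_1$ with the following property. Let $X$ be log-concave in $\mathbb R^d$ with $\mathrm{Cov}\,X\preceq4\,\mathrm{Id}$. Let $g:\mathbb R^d\to[-1,1]$ be measurable, $\tau\in(0,1]$ and $\delta\in(0,1/4]$. If $\|\mathbb E[g(X)\mid X_\tau]\|_2\ge\delta$, then*
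$$\sup_{\xi\in\mathbb R^d}\big|\mathbb E\,g(X)e^{i\langle\xi,X\rangle}\big|\ge\exp\Big(-\Big(\frac{\log(d/\delta)}\tau\Big)^{C_1}\Big).$$

The proof is in Appendix A.2, and we outline it here. By [8], $H(s)=\|\mathbb E[g(X)\mid X_s]\|_2^2$ is log-convex. Hence $H(s)\ge e^{-Rs}$ for $s\ge\tau$, with $R\asymp\log(d/\delta)/\tau$. Polynomials would detect $g$ if the rate $R$ were a small constant. Curvature of $-\log\nu_s$ lowers the rate as $s$ grows, as in [9]. For general log-concave laws, however, the remaining signal may sit at points where this curvature degenerates, that is, where $\|\mathrm C_y\|\approx s$. The next proposition shows that such concentration always leaves a trace in one direction.

**Proposition 1 (Linear witness).** *Let $K\ge C\vee\log d$ and $s\ge K^{70}$. Let $\nu$ be centered and log-concave on $\mathbb R^d$ with $\mathrm{Cov}\,\nu\preceq\mathrm{Id}$. Suppose that a probability measure $\pi\le e^{Ks}\nu_s$ satisfies $\pi(\|\mathrm C_y\|>s/2)\ge1/2$. Then some unit vector $v$ satisfies*
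$$\pi\big(\langle v,y\rangle\ge s/K^3\big)\ge e^{-K^8}.$$

Under $\nu_s$ this half-space is far less likely than $e^{-K^8}$, so conditioning along $v$ greatly increases $H$. We choose a conditioning along few directions that is nearly optimal, so that no such increase is possible. The rate must then fall until polynomials apply.

**Corollary 1 (Fair representations).** *Let $X$ be an isotropic log-concave representation in $\mathbb R^d$, and let $A$ be any $\{0,1\}$-valued attribute. Let $s\in(0,1]$ and $\varepsilon\in(0,1/2]$. If*
$$\sup_\theta\mathsf I(\langle\theta,X\rangle;A)\le\exp\big(-(s^{-1}\log(2d/\varepsilon))^C\big),$$
*then $\mathsf I(X_s;A)\le\varepsilon$.*

Nothing is assumed here about how $A$ depends on $X$.

## 4 Limits of Slicing

**Theorem 3 (Lower bounds).** *For each item below there are, for infinitely many $d$, pairs $(X,Y)$ in $\mathbb R^{d/2}\times\mathbb R^{d/2}$ with isotropic marginals and the stated properties. The pairs in items 1–3 are log-concave.*

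1. **Quasi-polynomial loss:** $\mathsf I(X_1;Y_1)\ge1$ *and* $\overline{\mathsf{SI}}_1(X;Y)\le e^{-c\log^2d}$.
2. **No smoothing:** $\mathsf I(X;Y)\ge1$ *and* $\overline{\mathsf{SI}}_1(X;Y)\le e^{-cd^{1/9}}$.
3. **Average slicing:** $\mathsf I(X_s;Y_s)\ge cd/\log^4d$ *for $s=1/\log^2d$, and* $\underline{\mathsf{SI}}_1(X;Y)\le e^{-c\sqrt d}$.
4. **No log-concavity:** $\mathsf I(X_1;Y_1)\ge1/2$ *and* $\overline{\mathsf{SI}}_1(X;Y)\le e^{-cd/\log d}$.

The constructions are in Appendix A.4.

**Remark 2 (Optimality).** By item 1, the exponent in Part 1 of Theorem 1 is at least $2$. Item 2, with $\varepsilon=1/(2d)$, shows that the exponent in Part 2 must contain a power of $1/\varepsilon$. Item 3 refutes both parts for aSMI, and item 4 refutes Part 1 for general laws.

## 5 Conclusion

For log-concave data, the cost of replacing smoothed mutual information by one optimized pair of projections is quasi-polynomial in the dimension, and this form is optimal. Random one-dimensional projections admit no comparable guarantee.

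Our exponent $C$ is large, and its best value remains open. The results concern the population mSMI and do not provide an algorithm for finding the best slice. It would also be interesting to prove a two-sample analogue for arbitrary pairs of log-concave laws.

## A Proofs

### A.1 Proof of Proposition 1

Set $p=2\lceil K^5\rceil$ and $q=4\lceil K\rceil$. Call $\xi$ *heavy* for a law $\eta$ with mean $m$ if
$$|\xi|<K^2\qquad\text{and}\qquad\|\langle\xi,x-m\rangle\|_{L^p(\eta)}>p/30.$$

**Lemma 1 (Dictionary).** *There is a universal $\varepsilon_0>0$ with the following property. For every log-concave $\eta$ with $\mathrm{Cov}\,\eta\preceq2\,\mathrm{Id}$, there is a set $\mathcal D(\eta)$ of at most $e^{K^7}$ vectors, each of length less than $K^2$, such that every heavy $\xi$ satisfies $\max_{v\in\mathcal D(\eta)}|\langle v,\xi\rangle|\ge\varepsilon_0$.*

*Proof.* Heavy vectors form an open set and have length at least $c$, by (F2). Take $\varepsilon_0\le c^2$. Run through the rational vectors in a fixed order. Keep each heavy one whose inner products with those already kept are below $\varepsilon_0$ in absolute value. This choice is measurable in $\eta$, and it suffices to bound the number of vectors kept.

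Suppose that $N>e^{K^7}$ vectors have been kept, and let $\xi,\xi'$ be independent and uniform among them. For even $n\le pq$,
$$|\mathbb E\,\xi^{\otimes n}|^2=\mathbb E\langle\xi,\xi'\rangle^n\le\varepsilon_0^n+K^{4n}/N\le2\varepsilon_0^n.$$
Fix $3\le j\le p$. View $\kappa_j$ as a family of symmetric $d\times d$ matrices $M_\alpha$, indexed by $\alpha\in[d]^{j-2}$. By (F3), $\sum_\alpha M_\alpha^2\preceq b_j^2\,\mathrm{Id}$ with $b_j=C^jj!$. Hence
$$\sum_{\alpha_1,\dots,\alpha_q}\big(\mathrm{tr}\,M_{\alpha_1}\cdots M_{\alpha_q}\big)^2\le d\sum_{\alpha_1,\dots,\alpha_q}|M_{\alpha_1}\cdots M_{\alpha_q}|^2\le d^2b_j^{2q}.$$
Let $M(\xi)=\kappa_j(\xi^{\otimes(j-2)},\cdot,\cdot)$. Expanding the trace and applying Cauchy–Schwarz gives
$$\mathbb E|\kappa_j(\xi^{\otimes j})|^q\le K^{4q}\,\mathbb E\,\mathrm{tr}\,M(\xi)^q\le K^{4q}\,d\,b_j^q\,\big(2\varepsilon_0^{q(j-2)}\big)^{1/2}.$$
We have $d^{1/q}\le e$ and $p2^{-q}<1$. For small enough $\varepsilon_0$, Markov's inequality and a union bound therefore give a kept vector $\xi$ with
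$$|\kappa_j(\xi^{\otimes j})|\le C'K^4j!\,100^{-j}\qquad(2\le j\le p),$$
where the case $j=2$ is immediate. For $Z=\langle\xi,x-m\rangle$, the moment–cumulant formula yields
$$\frac{\eta(Z^p)}{p!}\le50^{-p}\exp\Big(\sum_{j=2}^p\frac{50^j|\kappa_j(\xi^{\otimes j})|}{j!}\Big)\le50^{-p}e^{C'K^4}.$$
Thus $\|Z\|_p<p/30$ for large $K$, a contradiction. ∎

We now prove the proposition. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $K\to\infty$, uniformly in all other data.

Let $X\sim\nu$ and $\theta_r=rX+B_r$. The law of $X$ given $\theta_r$ is $\eta_r\propto e^{\langle\theta_r,x\rangle-r|x|^2/2}\nu$. In this subsection the subscript on $\eta$ refers to this process, which is Eldan's stochastic localization [17]. Write $m_r$ and $A_r$ for the mean and covariance of $\eta_r$. Set $t=1/s$ and $T=K^{-34}$, so that $t\le T^2$ and $\theta_t$ has the law of $X_s/s$.

**Step 1: typical covariances are bounded.** This is the trace-power argument of [17]. For a Brownian motion $\tilde B$,
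$$dA_r=\sum_k\kappa_3^{\eta_r}(e_k,\cdot,\cdot)\,d\tilde B_r^k-A_r^2\,dr.$$
Until $\|A_r\|$ reaches $2$, Itô's formula and (F3) bound the drift of $\mathrm{tr}A_r^q$ by $Cq^2\,\mathrm{tr}A_r^{q-2}\le Cq^2(d+\mathrm{tr}A_r^q)$. By Grönwall's and Markov's inequalities,
$$\mathbb P\Big(\sup_{r\le T}\|A_r\|\ge2\Big)\le2d\,e^{Cq^2T}2^{-q}=o(1).$$

**Step 2: coupling.** Let $\pi'$ be the law of $y/s$ under $\pi(\,\cdot\mid\|\mathrm C_y\|>s/2)$. Its relative entropy with respect to the law of $\theta_t$ is at most $Ks+1$. For $1$-Lipschitz $f$, Gaussian concentration in $B_t$ and (F1) in $X$ give
$$\log\mathbb E\,e^{cs(f(\theta_t)-\mathbb Ef(\theta_t))}\le c^2s/2+1.$$
By the Donsker–Varadhan formula, $W_1(\pi',\mathrm{law}(\theta_t))\le CK$. We can therefore generate $\xi$ from $\theta_t$ and independent randomness so that $\theta_t+\xi\sim\pi'$ and $\mathbb E|\xi|\le CK$. Replace $\xi$ by $0$ when $|\xi|\ge K^2$. This changes it with probability $o(1)$.

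**Step 3: the shift has a heavy tail.** W.h.p., $\|A_t\|\le2$, while the tilt of $\eta_t$ by $e^{\langle\xi,x\rangle}$ has covariance of norm greater than $s/2$. Condition on such a pair $(\theta_t,\xi)$, and let $Z=\langle\xi,x-m_t\rangle$. Since $\eta_t(e^Z)\ge1$, (F2) gives
$$\log\eta_t(e^{2Z})\ge c\sqrt s.$$
Choose $z$ so that $S=\{Z\ge z\}$ has $\eta_t(S)=e^{-p}$. If $z<p/8$, then (F4) gives $\eta_t(Z\ge x)\le e^{-(p-1)x/z}\le e^{-4x}$ for $x\ge z$. This implies $\eta_t(e^{2Z})\le e^{p/4}+1$, which is impossible because $p\ll\sqrt s$. So $z\ge p/8$.

**Step 4: the tail persists until time $T$.** Keep the conditioning of Step 3. Let $\rho$ and $\rho^S$ be the laws of $\theta_T-\theta_t$ when $X\sim\eta_t$ and when $X\sim\eta_t(\cdot\mid S)$. By (F1),
$$\mathrm{TV}(\rho,\rho^S)\le\sqrt T\,W_1\big(\eta_t,\eta_t(\cdot\mid S)\big)\le C\sqrt T\,p=o(1).$$
Bayes' rule gives $\eta_T(S)=e^{-p}\,d\rho^S/d\rho$, so $\eta_T(S)\ge e^{-p}/2$ w.h.p. Also,
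$$\mathbb E\langle\xi,m_T-m_t\rangle^2\le\eta_t(Z^2)\le2K^4=o(p^2).$$
Hence w.h.p. $\langle\xi,x-m_T\rangle\ge p/10$ on $S$. Since $10e<30$, the vector $\xi$ is w.h.p. heavy for $\eta_T$.

Define $N_{\theta_T}(x)=\max_{v\in\mathcal D(\eta_T)}|\langle v,x\rangle|$, with value $0$ if $\|A_T\|>2$ or the dictionary is empty. We have shown that $N_{\theta_T}(\xi)\ge\varepsilon_0$ w.h.p.

**Step 5: the dictionary can be fixed.** Let $\omega=\xi+K^{-6}G$, with $G$ an independent standard Gaussian vector. For every fixed $\theta$, union bounds over the dictionary give, w.h.p.,
$$N_\theta(K^{-6}G)\le\varepsilon_0/4,\qquad N_\theta(\theta_t)\le\varepsilon_0/4.\tag{2}$$
Indeed, the individual terms have Gaussian tails at scale $K^{-4}$ and exponential tails at scale $K^2\sqrt t$, respectively. Since $G$ is independent of $\theta_T$, we get $N_{\theta_T}(\omega)\ge3\varepsilon_0/4$ w.h.p.

Next we show that $\theta_T$ and $\omega$ are nearly independent. Write $\theta_T=V+(B_T-B_t)$ with $V=TX+B_t$. The increment is independent of $(V,\omega)$. The vector $V$ is log-concave with covariance at most $2T^2\,\mathrm{Id}$, and $\mathsf I(V;\omega)\le\mathsf I(\xi;\omega)\le K^{16}$. Applying (F1) to the law of $V$ given $\omega$,
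$$\mathrm{TV}\big(\mathrm{law}(\theta_T,\omega),\ \mathrm{law}(\theta_T)\otimes\mathrm{law}(\omega)\big)\le\frac{CTK^{16}}{\sqrt{T-t}}=o(1).$$
So there is a deterministic $\theta$ with $N_\theta(\omega)\ge3\varepsilon_0/4$ w.h.p. By (2), $N_\theta(\theta_t+\xi)\ge\varepsilon_0/4$ w.h.p. Therefore $\pi(N_\theta(y)\ge\varepsilon_0s/4)\ge1/4$. One of the at most $2e^{K^7}$ signed dictionary vectors accounts for mass at least $e^{-K^7}/8$. Normalizing that vector proves the proposition. ∎

### A.2 Proof of Theorem 2

Fix $g$. For a log-concave law $\nu$, define
$$u_s(y)=\mathbb E_\nu[g(X)\mid X_s=y],\qquad H_\nu(s)=\nu_s(u_s^2),\qquad\Lambda_\nu(s)=-\log H_\nu(s)\ge0.$$
Let $F(x)=\mathbb E[2g(x)u_s(x+B_s)-u_s(x+B_s)^2]$. Completing the square shows that
$$\nu(F)=H_\nu(s),\qquad\nu'(F)\le H_{\nu'}(s)\quad\text{for every }\nu'.\tag{3}$$
We have $\nabla u_s=s^{-1}\mathrm{Cov}(g(X),X\mid X_s=y)$, and the analogous formula holds for the step from $s-1$ to $s$. With (1), these give, for $s>1$,
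$$|\nabla u_s|^2\le1/s,\qquad|\nabla u_s(y)|^2\le\mathbb E[u_{s-1}(X_{s-1})^2\mid X_s=y].\tag{4}$$

The next lemma is the computation of Klartag and Putterman, with the curvature term retained.

**Lemma 2.** *Suppose $g$ is not $\nu$-a.e. zero. Then $\Lambda_\nu$ is concave on $(0,\infty)$, and $\Lambda_\nu'H_\nu=\nu_s(|\nabla u_s|^2)$. If this quantity is positive and $\pi$ is the probability measure proportional to $|\nabla u_s|^2\nu_s$, then*
$$\Lambda_\nu''(s)\le-\frac{\Lambda_\nu'(s)}{2s}\,\pi\big(\|\mathrm C_y\|\le s/2\big).$$

*Proof.* Let $\psi=-\log\nu_s$ and $\mathcal L=\Delta-\nabla\psi\cdot\nabla$. By [8, Proposition 2.3 and (32)–(33)],
$$H'=-\nu_s(|\nabla u_s|^2)=\nu_s(u_s\mathcal Lu_s),\qquad H''=\nu_s\big((\mathcal Lu_s)^2\big)+\nu_s\big(\langle\nabla^2\psi\,\nabla u_s,\nabla u_s\rangle\big).$$
The integrations by parts are valid for bounded $g$, because $\nu_s$ decays exponentially and all derivatives of $u_s$ and $\psi$ grow at most polynomially (see the proof of [8, Lemma 2.2]). Cauchy–Schwarz gives $(H')^2\le H\,\nu_s((\mathcal Lu_s)^2)$. Hence $\Lambda''\le-H^{-1}\nu_s(\langle\nabla^2\psi\,\nabla u_s,\nabla u_s\rangle)$, and (1) finishes the proof. ∎

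Let $\tilde X$ be the isotropic image of $X$. The observation $X_\tau$ can be simulated from $\tilde X_{\tau/4}$. We may thus assume that $X\sim\mu$ is isotropic and that $H_\mu(\tau/4)\ge\delta^2$. Put $R=C\log(d/\delta)/\tau$ with $C$ large. Since $\Lambda_\mu$ is concave and nonnegative,
$$\Lambda_\mu(s)\le Rs\qquad(s\ge1).\tag{5}$$

**Windows.** A *window* is a product $w(x)=\prod_{i=1}^n\chi_i(\langle v_i,x\rangle)$ with $\mu(w)>0$, where the $v_i$ are unit vectors and the $\chi_i:\mathbb R\to[0,1]$ are log-concave. The law $\mu^w=w\mu/\mu(w)$ is log-concave. If $A$ is its covariance, define the *cost*
$$\Psi(w)=n+\log\frac1{\mu(w)}+\big(\mathrm{tr}A-\log\det A-d\big).$$
All three terms are nonnegative, and the empty product has cost $0$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $A$ satisfy
$$\sum_i\frac{(\lambda_i-1)^2}{1\vee\lambda_i}\le2\Psi(w).\tag{6}$$

**Lemma 3.** *Let $w'$ be obtained from $w$ by adding one factor, with $\mu(w')\ge e^{-\ell}\mu(w)$ and $\ell\ge1$. Let $A'$ be the new covariance, and $E=A^{-1/2}A'A^{-1/2}-\mathrm{Id}$. Then*
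$$|E|\le C\ell^2,\qquad\Psi(w')\le\Psi(w)+\mathrm{tr}\big((A-\mathrm{Id})E\big)+C\ell^5.$$

*Proof.* We have $\mu^{w'}\le e^\ell\mu^w$. Use coordinates in which $\mu^w$ is isotropic. For symmetric $M$ with $|M|=1$, the polynomial $\langle Mx,x\rangle-\mathrm{tr}M$ has $L^2(\mu^w)$ norm at most $C$, by (F1). By (F2), its mean under $\mu^{w'}$ is $O(\ell^2)$, and the barycenter of $\mu^{w'}$ has length $O(\ell)$. This bounds $|E|$.

By (F4), the one-dimensional marginals of $\mu^{w'}$ have density at most $e^\ell$, so $\mathrm{Id}+E\succeq ce^{-2\ell}\mathrm{Id}$. Hence $\mathrm{tr}E-\log\det(\mathrm{Id}+E)\le C\ell|E|^2$. The last term of $\Psi$ changes by exactly this difference plus $\mathrm{tr}((A-\mathrm{Id})E)$. The other two terms increase by at most $1+\ell$. ∎

**Step 1: an extremal problem.** Set
$$s_0=R^{220},\qquad s_1=R^{232},\qquad\ell=R^{234},\qquad\varphi(s)=4Rs_0^{1/4}s^{3/4}.$$
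For a window $w$ and $s\in[s_0,s_1]$, let
$$J(w,s)=\Lambda_{\mu^w}(s)-\varphi(s)+\ell^{-3}\sqrt{1+\Psi(w)}.$$
We call the last term the *penalty*. Let $J_*>-\infty$ be the infimum of $J$. By (5), $J_*\le J(1,16s_0)\le-16Rs_0+1$. Consequently, whenever $J(w,s)\le J_*+3$,
$$s\ge2s_0,\qquad\Lambda_{\mu^w}(s)\le\varphi(s)\le4Rs,\qquad\Psi(w)\le\ell^8.\tag{7}$$
Start with $(w,s)$ such that $J(w,s)\le J_*+1$. Throughout, $\nu$ denotes $\mu^w$ for the current window. Steps 2 and 3 reduce its covariance.

**Step 2: at most one long direction.** We use the bisection idea of the localization lemma [18]. Suppose $\lambda_2\ge C_0$, a large constant. For each unit $e$ in the span of the top two eigenvectors, cut $\nu$ at the median of $\langle e,x\rangle$. Replacing $e$ by $-e$ exchanges the two halves. By continuity, some $e$ gives normalized halves $\nu_\pm$ with $\nu_\pm(F)=\nu(F)$. By (3), both satisfy $H_{\nu_\pm}(s)\ge H_\nu(s)$.

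Their barycenters differ from that of $\nu$ by $\pm b$, where $|b|^2\ge c\lambda_2$ by (F4). Their covariances average to $A-bb^{\mathsf T}$. The two values of $\mathrm{tr}((A-\mathrm{Id})E)$ therefore average to
$$-|b|^2+|A^{-1/2}b|^2\le1-cC_0.$$
By Lemma 3 with parameter $1$, one of the halves lowers $\Psi$ by at least $1$. Passing to it does not increase $J$. Since $\Psi\ge0$, finitely many such cuts give $\lambda_2<C_0$.

**Step 3: the last long direction.** If $\lambda_1>C_0$, partition $\mathbb R^d$ into slabs $S$ of unit width, orthogonal to the top eigenvector. Write $H=H_\nu(s)$ and $H_S=H_{\nu(\cdot\mid S)}(s)$. By (3), $H\le\sum_S\nu(S)H_S$.

Consider a slab with $\nu(S)\ge e^{-\ell}$. In the eigenbasis of $A$ we have $(\lambda_1-1)E_{11}\le0$. So (6) and Lemma 3 show that restricting to $S$ raises $\Psi$ by at most $C\ell^2\sqrt\Psi+C\ell^5$. The penalty rises by at most $1$. By the definition of $J_*$, it follows that $H_S\le e^2H$.

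By Chebyshev's inequality, the slabs of mass less than $\beta\le1$ have total mass at most $5\sqrt{\lambda_1\beta}$. Also $\lambda_1\le C\ell^8$ and $H\ge e^{-4Rs_1}$, by (6) and (7). Thus slabs of mass below $e^{-\ell}$ contribute at most $H/4$ to the sum. The remaining slabs of mass below $c/\lambda_1$ also contribute at most $H/4$.

Some slab therefore has $\nu(S)\ge c/\lambda_1$ and $H_S\ge H/2$. Restrict to it. The variance across the slab is at most $1$, and by (F2) the variances in the orthogonal directions are at most $C\log^2R$.

Whether or not this step was needed, we now have
$$\mathrm{Cov}\,\nu\preceq R\,\mathrm{Id},\qquad J(w,s)\le J_*+3.$$
Keep this window, and replace $s$ by a minimizer of $J(w,\cdot)$ on $[s_0,s_1]$.

**Step 4: the minimizer is $s_1$.** Suppose not. By (7), $s$ is then interior, so
$$\Lambda_\nu'(s)=\varphi'(s)\ge3R^{-2},\qquad\Lambda_\nu''(s)\ge\varphi''(s)=-\frac{\Lambda'_\nu(s)}{4s}.$$
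Lemma 2 gives $\pi(\|\mathrm C_y\|>s/2)\ge1/2$. By (4) and (7), $\pi\le e^{4Rs}\nu_s$.

Let $X\sim\nu$ have mean $m$. Apply Proposition 1 to $(X-m)/\sqrt R$, with noise variance $s/R$ and $K=R^3$. With $a=s/R^{10}$, we obtain a unit vector $v$ such that
$$\pi\big(\langle v,y-m\rangle\ge2a\big)\ge e^{-R^{24}}.$$
Let $U=\langle v,X_{s-1}-m\rangle$. The noise added between times $s-1$ and $s$ exceeds $a$ in direction $v$ with probability at most $e^{-a^2/2}$. Hence (4) and (7) give
$$\mathbb E\big[u_{s-1}(X_{s-1})^2\,\mathbf 1_{U\ge a}\big]\ge3R^{-2}e^{-R^{24}}H_\nu(s)-e^{-a^2/2}\ge2e^{-R^{25}}H_\nu(s).\tag{8}$$
On the other hand,
$$\mathbb P(U\ge a)\le2e^{-ca/\sqrt R}+e^{-a^2/(8s)}\le e^{-s/R^{21}}.$$

Given $U=z$, the vector $X$ has the law $\nu^z$ obtained by adding to the window the factor
$$\exp\Big(-\frac{(\langle v,x-m\rangle-z)^2}{2(s-1)}\Big).$$
The $\nu$-mean of this factor is at least $f(z)$, where $f$ is the density of $U$. The rest of $X_{s-1}$ is a noisy observation of the projection of $X$ onto $v^\perp$. Therefore
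$$\mathbb E[u_{s-1}(X_{s-1})^2\mid U=z]\le H_{\nu^z}(s-1).$$
By Chebyshev's inequality, $\mathbb P(f(U)<e^{-\ell})\le C\sqrt s\,e^{-\ell/2}\le e^{-R^{25}}H_\nu(s)$. So (8) yields a value $z$ with $f(z)\ge e^{-\ell}$ and
$$H_{\nu^z}(s-1)\ge e^{s/R^{21}-R^{25}}H_\nu(s).$$
By Lemma 3 and (6), the new factor raises $\Psi$ by at most $C\ell^2\sqrt{R\Psi}+C\ell^5$, and thus raises the penalty by at most $1$. Also $\varphi(s)-\varphi(s-1)\le3R$. Hence $J$ drops by at least $s/R^{21}-R^{25}-3R-1>3$. This contradicts the definition of $J_*$.

So $s=s_1$, and (7) gives $H_\nu(s_1)\ge e^{-4s_1/R^2}$.

**Step 5: polynomial approximation.** Let $h(x)=\mathbb E\,u_{s_1}(x+B_{s_1})$, so that $\nu(gh)=H_\nu(s_1)$. Bessel's inequality for Hermite polynomials gives $|\nabla^jh|^2\le j!\,s_1^{-j}$.

Put $D=\lfloor cs_1/R\rfloor$. Let $Q$ be the polynomial of degree less than $D$ with $\nu(\nabla^j(h-Q))=0$ for all $j<D$. Applying (F1) $D$ times,
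$$\nu\big((h-Q)^2\big)\le(CR)^D\,D!\,s_1^{-D}\le e^{-D}.$$
Since $D\gg s_1/R^2$, we get $\nu(gQ)\ge H_\nu(s_1)/2$. By (7), $\mu(gwQ)\ge e^{-R^C}$.

The coefficients of $Q$ solve a system that is triangular by degree, with diagonal entries at least $1$. Its right-hand sides $\nu(\partial^\alpha h)$ are at most $1$ in absolute value. Its entries are at most $D!\,e^{\Psi(w)}(CD)^D\le e^{R^C}$, and it has at most $(d+1)^D\le e^{R^C}$ unknowns. Downward induction over the $D$ degrees bounds all coefficients by $e^{R^{C'}}$. Hence some monomial of degree less than $D$ satisfies
$$|\mu(g\,w\,x^\alpha)|\ge e^{-R^{C''}}.\tag{9}$$

**Step 6: one plane wave.** The function $wx^\alpha$ is a product of at most $k\le R^C$ functions of single projections. For small $\beta>0$, replace each coordinate $x_i$ by $\sin(\beta x_i)/\beta$. Replace each $\chi_i$ by the convolution of $\chi_i\mathbf 1_{[-1/\beta,1/\beta]}$ with the $\mathcal N(0,\beta^2)$ density.

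Each new factor is the Fourier transform of a measure of total variation at most $C\beta^{-2}$. Each $\chi_i$ is unimodal, so (F4) and Chebyshev's inequality show that it changes by at most $(3\beta)^{1/k}$ in $L^k(\mu)$. Each coordinate changes by at most $\beta^2(Ck)^3$. All factors have $L^k(\mu)$ norm at most $Ck$.

By Hölder's inequality, the product changes by at most $(Ck)^{k+3}\beta^{1/k}$ in $L^1(\mu)$. Taking $\beta=e^{-R^C}$ with $C$ large makes this less than half of the bound in (9). The new product is a superposition of plane waves with total weight at most $(C\beta^{-2})^k$. One of these waves has correlation at least $e^{-R^{C}}$ with $g$, for a larger universal $C$. Finally, $\log(d/\delta)/\tau\ge\log4>1$, so the constant factor in $R$ can be absorbed into the exponent. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Proof of Part 1.** Let $L=C\log(d/\varepsilon)/s$ with $C$ large. Set $n=\lceil L\rceil$ and $\tau=s/(2n)\ge L^{-3}$. Write $\iota=\overline{\mathsf{SI}}_1(X;Y)$. It suffices to prove the conclusion when $\iota\le e^{-L^{C_2}}$, for a large universal $C_2$. Below, $r\in[s/2,s]$.

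*First application of Theorem 2.* Let $g_\xi=e^{i\langle\xi,X\rangle}-\mathbb Ee^{i\langle\xi,X\rangle}$. Pinsker's inequality gives
$$|\mathbb E\,g_\xi e^{i\langle\zeta,Y\rangle}|\le\sqrt{2\iota}\qquad\text{for all }\xi,\zeta.$$
The same bound holds for the real and imaginary parts of $g_\xi$, since $\overline{g_\xi}=g_{-\xi}$. Apply Theorem 2 to the real and imaginary parts of $\frac12\mathbb E[g_\xi\mid Y]$, with $\delta_1=e^{-L^{6C_1}}$. For large $C_2$ we get $\sqrt{2\iota}\le\delta_1$ and
$$\|\mathbb E[g_\xi\mid Y_r]\|_2\le4\delta_1\qquad\text{for all }\xi.\tag{10}$$

*Second application.* Let $W_r=(X_r,Y_r)$ have density $p_r$. Let $S_r$ be the score of $Y_r$, that is, the gradient of its log-density. Define
$$v_r(x,y)=\nabla_y\log p_r(x,y)-S_r(y).$$
Each coordinate of either term is a conditional expectation of an $\mathcal N(0,1/r)$ variable. Integration by parts gives
$$\mathbb E\,v_{r,j}(W_r)e^{i\langle\xi,X_r\rangle+i\langle\zeta,Y_r\rangle}=-e^{-r|\xi|^2/2}\,\mathbb E\big[g_\xi\,(i\zeta_j+S_{r,j}(Y_r))\,e^{i\langle\zeta,Y_r\rangle}\big].$$
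The centering in $g_\xi$ is allowed because $(i\zeta_j+S_{r,j}(Y_r))e^{i\langle\zeta,Y_r\rangle}$ has mean zero. By (10), the modulus is at most
$$|\zeta|e^{-r|\zeta|^2/2}\sqrt{2\iota}+4\delta_1/\sqrt r\le5\delta_1/\sqrt r.$$
Clip $v_{r,j}$ at $\pm e^L$. Its tails are subgaussian, so this changes it by at most $\exp(-e^L)$ in $L^2$. Divide the clipped function by $e^L$, and apply Theorem 2 to the log-concave vector $W_r$, whose covariance is at most $3\,\mathrm{Id}$. With $\delta=e^{-2L}$, the lower bound in that theorem is at least $e^{-L^{5C_1}}$, which exceeds all the Fourier coefficients. Therefore
$$\|\mathbb E[v_r(W_r)\mid W_{r+\tau}]\|_2\le2\sqrt d\,e^{-L}.\tag{11}$$

*Contraction.* Scores evolve by conditional expectation, so
$$v_{r+\tau}(W_{r+\tau})-\mathbb E[v_r(W_r)\mid W_{r+\tau}]=\mathbb E[S_r(Y_r)\mid W_{r+\tau}]-\mathbb E[S_r(Y_r)\mid Y_{r+\tau}].$$
The $L^2$ norm of the right side can only increase if $W_{r+\tau}$ is replaced by $(X_r,Y_{r+\tau})$. Let $\alpha$ and $\alpha'$ be the laws of $Y_r$ given $Y_{r+\tau}$ and given $(X_r,Y_{r+\tau})$. Then $\nabla\log(d\alpha'/d\alpha)=v_r(X_r,\cdot)$.

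By (1), $S_r$ is $(1/r)$-Lipschitz and $\mathbb E\,W_2^2(\alpha',\alpha)\le\tau^2\|v_r\|_2^2$. With (11), this gives
$$\|v_{r+\tau}\|_2\le2\sqrt d\,e^{-L}+\frac\tau r\,\|v_r\|_2.$$
Here $\tau/r\le1/2$. Iterating $n$ times from $r=s/2$ yields
$$\|v_s\|_2\le4\sqrt d\,e^{-L}+2^{-n}\sqrt{8d/s}\le\varepsilon/\sqrt d.$$
Finally, for any $T>0$, the Gaussian capacity bound and the logarithmic Sobolev inequality in (1) give
$$\mathsf I(X_s;Y_s)=\mathsf I(X_s;Y_{s+T})+\mathsf I(X_s;Y_s\mid Y_{s+T})\le\frac d{2T}+\frac T2\|v_s\|_2^2.$$
Take $T=d/\varepsilon$. ∎

Part 2 needs a continuity estimate for entropy.

**Lemma 4.** *If $W$ is isotropic and log-concave in $\mathbb R^d$, then $\mathsf h(W_s)-\mathsf h(W)\le Cds^c$ for $s\le1$.*

*Proof.* By convexity of the negative log-density, a convex combination of copies of $W$ has entropy at most $\mathsf h(W)$ [20]. Let $G$ be standard Gaussian. For $n$ a power of two, let $\Sigma_n$ be the normalized sum of $n$ fresh copies of $W$, and put $\Delta_n=\mathsf h(G)-\mathsf h(\Sigma_n)$.

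Ball and Nguyen [19] proved that $\Delta_n-\Delta_{2n}\ge\Delta_n/(8C_P)$, where $C_P$ is the Poincaré constant of $\Sigma_n$. By the first sentence, $\Delta_1-\Delta_2\le\frac d2\log2$. With (F1), these give $\Delta_n\le Cdn^{-c}$.

Submodularity of the entropy of independent sums [21] now yields
$$\begin{aligned}\mathsf h(W+n^{-2}G)&\le\mathsf h(W+n^{-1}\Sigma_n)+\mathsf h(\Sigma_n+n^{-1}G)-\mathsf h(\Sigma_n)\\&\le\mathsf h(W)+d\log(1+n^{-1/2})+\Delta_n+\frac d{2n^2}.\end{aligned}$$
Choose the largest $n$ with $n^{-4}\ge s$. ∎

**Proof of Part 2.** Make $X$ and $Y$ isotropic, and let $W=(X,Y)$. Pinsker's inequality, Cauchy–Schwarz and (F2) bound the correlation of any two slices by $C\iota^{1/4}\le1/2$. So $\mathrm{Cov}\,W\succeq\frac12\mathrm{Id}$. Noise increases the marginal entropies. Hence Lemma 4, applied after whitening $W$, gives for $s\le1/2$
$$\mathsf I(X;Y)-\mathsf I(X_s;Y_s)\le\mathsf h(W_s)-\mathsf h(W)\le Cds^c.\tag{12}$$
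Choose $s=(\varepsilon/2C)^{1/c}$ and apply Part 1. Then $\mathsf I(X;Y)\le\varepsilon+\varepsilon d/2\le\varepsilon d$. ∎

**Proof of Corollary 1.** Let $g(X)=\mathbb P(A=1\mid X)-\mathbb P(A=1)$. Pinsker's inequality bounds its Fourier coefficients by $(2\sup_\theta\mathsf I(\langle\theta,X\rangle;A))^{1/2}$. Theorem 2 then gives $\|\mathbb E[g(X)\mid X_s]\|_2\le\varepsilon^2/4$. The binary entropy changes by at most $2\sqrt\beta$ when its argument changes by $\beta$. Thus $\mathsf I(X_s;A)\le\varepsilon$. ∎

### A.4 Proof of Theorem 3

Items 1–3 use products of independent pairs with density
$$\rho(x)\rho(y)\big(1+a\,\phi(x)\phi(y)\big),\qquad\rho(\phi)=0.\tag{13}$$
Both marginals of such a pair equal $\rho$. By Pinsker's inequality, one pair satisfies
$$\mathsf I(X_s;Y_s)\ge\tfrac12a^2\,\|\mathbb E[\phi(X)\mid X_s]\|_1^4\qquad(s\ge0).\tag{14}$$

**Proof of 1 and 2.** Let $m$ and $b$ be large. Let $\rho$ be the standard Gaussian law on $m$ blocks $(x',x'')\in\mathbb R^b\times\mathbb R^b$. On each block set
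$$\Delta=\sqrt{1+|x'|^2}-\sqrt{1+|x''|^2},$$
and let $\phi$ be the product of $\tanh(m\Delta)$ over the blocks. The Hessian of $\phi(x)\phi(y)$ has norm at most $Cm^3$. So (13) is log-concave for $a=c/m^3$. Take $n$ independent pairs, so that $d=4bmn$.

Any slice is a function of one linear form in each copy of $\mathbb R^b$. By rotation invariance, we may take these forms to be the first coordinates. Setting $x_1'=x_1''=0$ makes $\Delta$ symmetric, so
$$\big|\mathbb E[\tanh(m\Delta)\mid x_1',x_1'']\big|\le Cm\,\big((x_1')^2+(x_1'')^2\big)/\sqrt b.$$
Bounding relative entropy by $\chi^2$ in each pair gives
$$\overline{\mathsf{SI}}_1(X;Y)\le n\,(Cm^2/b)^{2m}.$$

The density of $\Delta$ is bounded uniformly in $b$, so $\|\phi\|_1\ge(1-C/m)^m\ge c$. By (14), $\mathsf I(X;Y)\ge cn/m^6$.

Let $(z',z'')$ be a block after unit noise is added. As $b\to\infty$, the pair $(\Delta,(|z'|^2-|z''|^2)/\sqrt b)$ converges in law to a positively correlated centered Gaussian pair. Hence
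$$\mathbb E\big[\tanh(m\Delta)\,\mathrm{sign}(|z'|-|z''|)\big]\ge c$$
for large $b$. This is uniform in $m$, since the functions $\tanh(m\,\cdot)$ have uniformly bounded variation. By (14), $\mathsf I(X_1;Y_1)\ge nc^m$.

For item 1, take $b=n$ and $m=\lfloor c'\log n\rfloor$. For item 2, take $b=\lceil C'm^2\rceil$ and $n=\lceil C'm^6\rceil$. ∎

**Proof of 3.** We exploit the slow polynomial approximation under two-sided exponential tails, studied in [10]. Let $\rho(x)=\frac12\mathrm{sech}(\pi x/2)$. It has variance $1$, characteristic function $\mathrm{sech}\,\xi$, and $-(\log\rho)''\ge e^{-\pi|x|}$. For $d=2n$, let $\phi\rho$ be the real even function with Fourier transform
$$f(\xi)=\sqrt d\,\tanh^d(\xi/12)\,\mathrm{sech}(\xi/12).$$
On the strip $|\mathrm{Im}\,\xi|\le3\pi/2$, with $u=|\mathrm{Re}\,\xi|/12$,
$$|f(\xi)|\le C\sqrt d\,e^{-u}\exp(-cde^{-2u}).$$
Shifting the contour in the inversion formula gives $|\phi^{(j)}(x)|\le C(\log d)^je^{-\pi|x|}$ for $j\le2$. So for $a=c/\log^2d$, the density (13) is log-concave and at least $\frac12\rho\otimes\rho$. It is isotropic because $\phi$ is even. Take $n$ independent pairs.

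We have $f(6\log d)\ge c$. For $s=1/\log^2d$, it follows that each pair satisfies
$$\|\mathbb E[\phi(X)\mid X_s]\|_1\ge\sup_\xi|f(\xi)|e^{-s\xi^2/2}\ge c.$$
By (14), the full vectors satisfy $\mathsf I(X_s;Y_s)\ge cd/\log^4d$.

Now let $U=\langle\theta,X\rangle$ and $V=\langle\theta',Y\rangle$. Outside a set of $\theta$ of measure $Ce^{-c\sqrt n}$, we have $\max_i|\theta_i|\le n^{-1/4}$. Fix such a $\theta$. The characteristic function of $(U,V)$ at $(\xi,\zeta)$ is
$$\prod_i\big[\mathrm{sech}(\xi\theta_i)\,\mathrm{sech}(\zeta\theta_i')+af(\xi\theta_i)f(\zeta\theta_i')\big],$$
and setting $a=0$ gives that of the product of the marginals. There are two cases.

- If $|\xi|\le n^{1/4}$, then $|f(\xi\theta_i)|\le\sqrt d\,12^{-d}$ for all $i$. The two products differ by at most $e^{-n}$.
- If $|\xi|>n^{1/4}$, the $i$th factor of either product has modulus at most $\frac12+\frac12\mathrm{sech}(\xi\theta_i)\le e^{-c\sqrt n\,\theta_i^2}$. Both products are at most $e^{-c\sqrt n}$.

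So the characteristic functions differ by at most $\delta=2e^{-c\sqrt n}$ everywhere.

Put $t=\sqrt\delta$. By Fourier inversion, the density of $(U_t,V_t)$ and the product of its marginals differ by at most $\delta/t$. Both are planar log-concave densities with covariance close to $\mathrm{Id}$, so they are bounded by $Ce^{-c|z|}$. Since $x\log x$ is $\frac12$-Hölder on bounded intervals, $\mathsf I(U_t;V_t)\le C(\delta/t)^{1/4}$.

By (12) in dimension two, $\mathsf I(U;V)\le C\delta^c$. For the exceptional $\theta$, (12) with $s=1/2$ gives $\mathsf I(U;V)\le C$. Averaging proves the claim. ∎

**Proof of 4.** Let $\sigma_1,\dots,\sigma_{2m}$ be uniform signs conditioned to have product $1$. Given the signs, draw independent blocks with laws $\mathcal N(0,(1+\sigma_l/2)\mathrm{Id}_b)$, where $b=\lceil C\log m\rceil$. Let $X$ consist of the first $m$ blocks and $Y$ of the rest. Both are isotropic, and $d=2mb$.

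With probability tending to one, the norms of the noisy blocks reveal all the signs. Both $X_1$ and $Y_1$ then determine the uniform bit $\sigma_1\cdots\sigma_m$. By Fano's inequality, $\mathsf I(X_1;Y_1)\ge1/2$ for large $m$.

As before, any two slices are functions of one coordinate $z_l$ from each block. Relative to the product of their marginals, these coordinates have density $1+\prod_l\mathbb E[\sigma_l\mid z_l]$. The $\chi^2$ bound gives $\overline{\mathsf{SI}}_1(X;Y)\le\beta^{2m}$, where $\beta=\|\mathbb E[\sigma_1\mid z_1]\|_2^2<1$ is a universal constant. Since $m\ge cd/\log d$, the claim follows. ∎
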